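\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem*{notation}{Notation}
\newtheorem{assump}{Assumption}
\renewcommand{\theassump}{\Alph{assump}}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\sign}{sign}

\title{Exact Rates of Mirror Descent for Optimal Control with Singular Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the exact order of convergence of mirror descent for unregularized control-affine problems with a bounded scalar input, when the optimal control has both bang and singular arcs. For nonlinear, possibly nonconvex problems with singular arcs of order one, we prove local convergence under quadratic growth in Goh's norm. The cost error is bounded above and below by multiples of $n^{-3/2}$, for every uniformly convex $C^2$ mirror map and every $H^1$ initial guess near the minimizer. For linear-quadratic problems with singular arcs of order $q$, the Euclidean method converges globally with exact order $n^{-1-1/(2q)}$. This gives $n^{-5/4}$ for Fuller's chattering problem. In both settings the controls converge in $L^2$ with exact order $n^{-1/(4q)}$. The upper and lower bounds both come from estimates on the regularity in time of the iterates.
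\end{abstract}

\maketitle

\section{Introduction}

When the control enters an optimal control problem linearly, Pontryagin's maximum principle determines it through the sign of a switching function. Optimal controls then typically consist of bang arcs, on which the control is extreme, and singular arcs, on which the switching function vanishes. At a junction between the two, the control usually jumps or chatters \cite{MP,ZB}.

Feng and Lu \cite{FL} recently analyzed an explicit mirror-descent method built on the maximum principle. For unregularized convex problems with a continuous optimal control, they obtain the rate $O(1/n)$. They also show that the iterates stay continuous, by bounding the oscillation of each iterate in terms of the previous one \cite[Lemma 3]{FL}. A continuous iterate must therefore become steeper and steeper to approximate a junction. We ask how fast it can do so, and whether this determines the rate of convergence.

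We show that it does. For a singular arc of order $q$, resolving the junction to width $\ell$ takes about $\ell^{-2q}$ iterations, and
\begin{equation}\label{eq:intro}
J(u^n)-J(u^*)\asymp n^{-1-\frac1{2q}},
\qquad
\|u^n-u^*\|_{L^2}\asymp n^{-\frac1{4q}}.
\end{equation}
We prove this in two settings, under nondegeneracy conditions on the arcs. The first covers nonlinear, possibly nonconvex problems with $q=1$, arbitrary uniformly convex $C^2$ mirror maps, and initial guesses in a weak neighborhood of $u^*$. The second covers linear-quadratic problems of any order, with the Euclidean mirror map and no closeness assumption. In both, \eqref{eq:intro} holds for each $H^1$ initial guess, and not only in the worst case. For $q\ge2$ and a nonquadratic mirror map, we prove only that the cost error is not $o(n^{-1-1/(2q)})$.

The main difficulty is that rapid oscillations on a singular arc cost almost nothing. The cost error therefore controls no Lebesgue norm of $u^n-u^*$, and one has to show that the algorithm does not create such oscillations. We do this with an $H^1$ estimate for the iterates, in which the generalized Legendre--Clebsch condition gives the leading term a favorable sign. The remaining terms are small enough to close a bootstrap argument at the exact exponent. In the nonconvex case we also need a substitute for convexity, which we derive from quadratic growth.

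Section~\ref{sec:formulation} states the problem and the assumptions. Section~\ref{sec:md} recalls the algorithm and its energy dissipation. Section~\ref{sec:descent} proves growth estimates and constructs descent directions. Section~\ref{sec:reg} contains the regularity estimates, and Section~\ref{sec:rates} proves the main result, Theorem~\ref{thm:rates}. Section~\ref{sec:examples} checks the assumptions in three examples.

\subsection*{Related work}

The $O(1/n)$ bound of \cite{FL} follows from relative smoothness and convexity, as does the corresponding bound for stochastic control in \cite{KSSZ}. For the projected gradient method, Dunn \cite{Dunn} related faster rates to the growth of the cost near the minimizer, and Preininger and Vuong \cite{PV} obtained sharp rates for bang-bang solutions. These faster rates require growth in a Lebesgue norm of the control, which fails on a singular arc.

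For a quadratic cost without constraints, the Euclidean iteration is Landweber's method. Its spectral theory \cite{EHN}, applied to a $q$-times smoothing operator and a solution with a jump, suggests the exponents in \eqref{eq:intro}. That theory does not cover active constraints or nonconvex costs. Chizat \cite{Chizat} proved matching upper and lower rates for Bregman gradient methods on spaces of measures, where the rates are slower than $1/n$. Shooting methods converge quadratically for bang-singular problems when the sequence of arcs is known in advance \cite{ABM}. To our knowledge, no exact order was known for a gradient method at a bang-singular or chattering minimizer.

Our treatment of nonconvex problems uses Goh's transformation \cite{Goh}. Quadratic growth in Goh's norm is the conclusion of the second-order sufficient condition of Aronna, Bonnans, Dmitruk and Lotito \cite{ABDL}. The compactness argument in Section~\ref{sec:descent} follows the usual pattern of that theory, and the terms attached to switching times are those of the bang-bang theory \cite{MO}. At such times, a positive derivative along the rays from the minimizer is a stronger requirement than growth; compare Osmolovskii and Veliov \cite{OV}. We avoid that requirement. The lower bound in \eqref{eq:intro} is obtained by iterating the oscillation estimate of \cite{FL}.

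\begin{notation}
We write $\|\cdot\|_r$ for the norm of $L^r(0,T)$, and $[X,Y]=DY\,X-DX\,Y$ for the Lie bracket. The positive constants $c,C$ may change from line to line. They may depend on the problem, the reference control, the mirror map, the step size and the initial guess, but never on the iteration index.
\end{notation}

\section{Problem Formulation}\label{sec:formulation}

Let $\mathcal U$ be the set of measurable controls $u:[0,T]\to[-1,1]$. We minimize
\[
J(u)=g(x_T),\qquad \dot x_t=b_0(x_t)+u_t\,b_1(x_t),
\]
over $\mathcal U$, with $x_0\in\mathbb R^d$ fixed. Time dependence and running costs affine in $u$ are included by adding state variables. We assume that $b_0,b_1,g$ are smooth and that all trajectories stay in a fixed compact set. After a cutoff, the data have compact support.

The adjoint and the switching function of a control $u$ are defined by
\[
\dot p_t=-\bigl(Db_0(x_t)+u_tDb_1(x_t)\bigr)^\top p_t,\qquad p_T=-\nabla g(x_T),
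\qquad \varphi^u_t=p_t\cdot b_1(x_t).
\]
The functions $x$ and $p$ are bounded and Lipschitz, uniformly in $u$. The first variation formula (see \cite[Lemma 2]{FL}) reads
\[
dJ(u)(v-u)=-\int_0^T\varphi^u_t\,(v_t-u_t)\dd t .
\]

We fix an extremal $u^*$, with state $x^*$, adjoint $p^*$ and switching function $\varphi^*$. Thus $u^*=\sign\varphi^*$ wherever $\varphi^*\ne0$. For $u\in\mathcal U$ we set
\[
e=u-u^*,\qquad y_t=\int_0^te_s\dd s,\qquad E(u)=J(u)-J(u^*),\qquad
\Lambda(u)=\int_0^T|\varphi^*_t|\,|e_t|\dd t .
\]
Note that $\Lambda(u)=dJ(u^*)(e)$. We denote by $y^{[q]}$ the $q$-fold integral of $e$ from $0$, so that $y^{[1]}=y$.

\begin{assump}[Singular arcs of order $q$]\label{ass:A}
There are an integer $q\ge1$ and a nonempty set $S\subsetneq[0,T]$ with the following properties. The set $S$ is a finite union of disjoint closed intervals of positive length, called the singular arcs.
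\begin{enumerate}
\item There are smooth functions $\Phi,\mathcal R$ such that, for every $u\in\mathcal U$, we have $\varphi^u\in W^{2q,\infty}(0,T)$ and
\begin{equation}\label{eq:order}
\partial_t^{2q}\varphi^u_t=\Phi(x_t,p_t)+(-1)^{q+1}u_t\,\mathcal R(x_t,p_t).
\end{equation}
\item Put $R_t=\mathcal R(x^*_t,p^*_t)$. On $S$ we have $\varphi^*=0$, $R>0$, and $|u^*|\le1-\delta$ for some $\delta>0$.
\item For all $\varepsilon>0$, the set $\{t\notin S:|\varphi^*_t|\le\varepsilon\}$ has measure at most $C\varepsilon^{1/(2q)}$.
\end{enumerate}
\end{assump}

The inequality $R>0$ is the strict generalized Legendre--Clebsch condition. By \eqref{eq:order}, it makes $u^*$ Lipschitz on each singular arc. Part (3) allows infinitely many switchings. It implies that $|u^*|=1$ a.e.\ outside $S$, so $u^*$ is not a.e.\ equal to a continuous function.

For $q=1$, part (1) always holds, since
\begin{equation}\label{eq:brackets}
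\dot\varphi^u=p\cdot[b_0,b_1](x),\qquad
\ddot\varphi^u=p\cdot[b_0,[b_0,b_1]](x)+u\,p\cdot[b_1,[b_0,b_1]](x).
\end{equation}
In this case we take $\mathcal R=p\cdot[b_1,[b_0,b_1]](x)$.

We combine Assumption~\ref{ass:A} with one of the next two assumptions.

\begin{assump}[Nonlinear problems of order one]\label{ass:B}
We have $q=1$. Outside $S$, the function $\varphi^*$ has finitely many zeros $s_j$, all simple and in $(0,T)$. There are $c_*,\rho_*>0$ such that
\begin{equation}\label{eq:goh-growth}
E(u)\ge c_*\bigl(\|y\|_2^2+|y_T|^2\bigr)\qquad\text{for all $u\in\mathcal U$ with }\|e\|_1\le\rho_* .
\end{equation}
\end{assump}

\begin{assump}[Linear-quadratic problems]\label{ass:C}
Before the addition of state variables, the problem has the form
\[
\dot x_t=Ax_t+Bu_t,\qquad J(u)=\frac12\int_0^T|Wx_t-\zeta_t|^2\dd t+g(x_T),
\]
with $\zeta$ smooth and $g$ smooth and convex. Moreover, $WA^jB=0$ for $0\le j<q-1$, and $WA^{q-1}B\ne0$.
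\end{assump}

\begin{remark}
Under Assumption~\ref{ass:B}, part (3) of Assumption~\ref{ass:A} follows from part (2). Indeed, at a junction $\varphi^*=\dot\varphi^*=0$, and the limit of $|\ddot\varphi^*|$ from the bang side is at least $\delta R$. Under Assumption~\ref{ass:C}, differentiating $\varphi^u=B^\top p$ shows that part (1) holds with $\mathcal R=|WA^{q-1}B|^2$.
\end{remark}

We will use three Gagliardo--Nirenberg inequalities \cite{Nirenberg}. With all norms taken on a fixed bounded interval,
\begin{align}
\|v^{(j)}\|_\infty&\le C\|v\|_\infty^{1-\frac j{2q}}\|v^{(2q)}\|_\infty^{\frac j{2q}}+C\|v\|_\infty\qquad(0\le j\le 2q),\label{eq:GN1}\\
\|v^{(q-1)}\|_\infty&\le C\|v\|_2^{\frac2{2q+1}}\|v^{(q)}\|_\infty^{\frac{2q-1}{2q+1}}+C\|v\|_2,\label{eq:GN2}\\
\|v^{(q)}\|_2&\le C\|v\|_2^{\frac1{q+1}}\|v^{(q+1)}\|_2^{\frac q{q+1}}+C\|v\|_2.\label{eq:GN3}
\end{align}

\section{Mirror Descent and Energy Dissipation}\label{sec:md}

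A mirror map is a function $h\in C^2([-1,1])$ with $h''>0$. Its Bregman divergences are
\[
D_h(v\mid u)=h(v)-h(u)-h'(u)(v-u),\qquad
\mathcal D_h(v\mid u)=\int_0^TD_h(v_t\mid u_t)\dd t,
\]
and $\mathcal D_h(v\mid u)$ is comparable to $\|v-u\|_2^2$. Given $\lambda>0$ and $u^0\in\mathcal U$, the unregularized method of \cite{FL} is
\begin{equation}\label{eq:md}
u^{n+1}_t=\operatorname*{arg\,max}_{v\in[-1,1]}
\bigl\{\varphi^n_t\,(v-u^n_t)-\lambda D_h(v\mid u^n_t)\bigr\},
\qquad\varphi^n:=\varphi^{u^n}.
\end{equation}
For $h(u)=u^2/2$ this is the projected gradient method. In terms of $\theta^n=h'(u^n)$, the update becomes
\begin{equation}\label{eq:dual}
\theta^{n+1}_t=\Pi\bigl(\theta^n_t+\lambda^{-1}\varphi^n_t\bigr),
\end{equation}
where $\Pi$ is the projection onto $[h'(-1),h'(1)]$. In particular, the iteration preserves both continuity and $H^1$ regularity.

\begin{lemma}[Weak stability of the state and adjoint]\label{lem:stab}
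For all $u,v\in\mathcal U$,
\[
\|x^u-x^v\|_\infty+\|p^u-p^v\|_\infty\le C\sup_{t}\Bigl|\int_0^t(u_s-v_s)\dd s\Bigr|.
\]
\end{lemma}

\begin{proof}
Subtract the integral forms of the equations. Apart from terms bounded by the differences of the states and adjoints, we obtain
\[
\int_0^t(u_s-v_s)\,b_1(x^v_s)\dd s
\qquad\text{and}\qquad
\int_t^T(u_s-v_s)\,Db_1(x^v_s)^\top p^v_s\dd s .
\]
The factors multiplying $u-v$ are bounded and Lipschitz in $s$, uniformly in $v$. Integration by parts bounds both integrals by the right-hand side of the claim. Apply Gr\"onwall's inequality first to the state and then to the adjoint.
\end{proof}

It follows that $\|\varphi^u-\varphi^v\|_\infty\le C\|u-v\|_2$. Integrating the first variation along a segment gives a constant $L$ such that
\begin{equation}\label{eq:smooth}
J(v)\le J(u)-\int_0^T\varphi^u\,(v-u)\dd t+L\,\mathcal D_h(v\mid u),\qquad u,v\in\mathcal U .
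\end{equation}
From now on, $\lambda\ge L$. We write $e^n,y^n$ for the functions associated with $u^n$, and
\[
E_n=E(u^n),\qquad G_n=E_n-E_{n+1}.
\]

\begin{lemma}[Energy dissipation]\label{lem:diss}
We have $J\le J(u^n)$ on the segment from $u^n$ to $u^{n+1}$. Moreover, suppose that $w\in\mathcal U$, $a\ge0$ and $b>0$ satisfy
\[
\int_0^T\varphi^n\,(w-u^n)\dd t\ge a,\qquad \|w-u^n\|_2^2\le b .
\]
Then $G_n\ge c\min\{a,a^2/b\}$.
\end{lemma}

\begin{proof}
The function $\Gamma(v)=\int_0^T\varphi^n(v-u^n)\dd t-\lambda\mathcal D_h(v\mid u^n)$ is concave, vanishes at $u^n$, and is maximized at $u^{n+1}$. By \eqref{eq:smooth}, $J(u^n)-J(v)\ge\Gamma(v)$. This gives the first claim. It also gives
\[
G_n\ge\Gamma\bigl(u^n+s(w-u^n)\bigr)\ge sa-Cs^2b,\qquad 0\le s\le1 .
\]
Take $s=\min\{1,a/(2Cb)\}$.
\end{proof}

\section{Growth and Descent Directions}\label{sec:descent}

The convergence analysis uses two properties of a control $u$. The first is the growth estimate
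\begin{equation}\label{eq:G}\tag{G}
E(u)\ge c\bigl(\|y^{[q]}\|_2^2+\Lambda(u)\bigr).
\end{equation}
The second is the existence of $w\in\mathcal U$ with
\begin{equation}\label{eq:D}\tag{D}
\int_0^T\varphi^u\,(w-u)\dd t\ge cE(u),\qquad
\|w-u\|_2^2\le C\bigl(\|e\|_2^2+\|y\|_\infty\bigr).
\end{equation}
Since $|e|\le2$ and $E$ is bounded, \eqref{eq:G} and \eqref{eq:GN2} imply
\begin{equation}\label{eq:ysup}
\|y\|_\infty\le CE(u)^{1/(2q+1)}.
\end{equation}
This section shows that all iterates have both properties, with uniform constants.

\begin{lemma}[The linear-quadratic case]\label{lem:LQ}
Under Assumption~\ref{ass:C}, properties \eqref{eq:G} and \eqref{eq:D} hold uniformly on $\mathcal U$.
\end{lemma}

\begin{proof}
Since $J$ is convex, \eqref{eq:D} holds with $w=u^*$. Expanding the square and using the convexity of $g$ gives $E(u)\ge\Lambda(u)+\frac12\|W(x-x^*)\|_2^2$. Integrating by parts $q$ times in the variation of constants formula, we find
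\[
W(x_t-x_t^*)=WA^{q-1}B\,y^{[q]}_t+\int_0^tWA^q\exp\bigl((t-s)A\bigr)B\,y^{[q]}_s\dd s .
\]
Gr\"onwall's inequality yields $\|y^{[q]}\|_2\le C\|W(x-x^*)\|_2$, which proves \eqref{eq:G}.
\end{proof}

For nonlinear problems we work in the Hilbert space $\mathbb H=L^2(0,T)\times\mathbb R$, with norm $\|\cdot\|$ and elements $\ba=(a,\hat a)$. The Goh variable of a control $u$ is $\by=(y,y_T)\in\mathbb H$.

\begin{lemma}[Second-order expansion]\label{lem:exp}
Let $q=1$. There is a bounded quadratic form $Q$ on $\mathbb H$ such that $Q(\ba)-\frac12\int_0^TR\,a^2\dd t$ is weakly sequentially continuous and the following holds. If $u,w\in\mathcal U$ have Goh variables $\by,\bw$ and $\|y\|_\infty\le1$, then
\begin{align}
E(u)&=\Lambda(u)+Q(\by)+O\bigl(\|y\|_\infty\|\by\|^2\bigr),\label{eq:exp1}\\
\int_0^T\varphi^u\,(w-u)\dd t&=\Lambda(u)-\Lambda(w)+2Q(\by,\by-\bw)+O\bigl(\|y\|_\infty\|\by\|\,\|\by-\bw\|\bigr).\label{eq:exp2}
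\end{align}
Here $Q(\cdot,\cdot)$ is the symmetric bilinear form of $Q$.
\end{lemma}

We prove Lemma~\ref{lem:exp} in Appendix~\ref{app}.

\begin{theorem}[The nonlinear case]\label{thm:local}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, there are $\rho>\rho_0>0$, independent of $h$ and $\lambda$, such that:
\begin{itemize}
\item[(i)] properties \eqref{eq:G} and \eqref{eq:D} hold uniformly on $\{u\in\mathcal U:\|y\|_\infty\le\rho\}$;
\item[(ii)] if $\|y^0\|_\infty\le\rho_0$, then $\|y^n\|_\infty<\rho$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
The bang arcs are the connected components of $\{t\in[0,T]:\varphi_t^*\ne0\}$. For small $r>0$, the windows $V_j=[s_j-r,s_j+r]$ are disjoint from each other and from $S\cup\{0,T\}$. Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_1$ is the integral over the windows, and set
\[
\alpha_j=\tfrac14|\dot\varphi^*_{s_j}|,\qquad \eta_j(u)=\int_{V_j}e\dd t .
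\]
On $V_j$ we have $|\varphi_t^*|=4\alpha_j|t-s_j|(1+O(r))$. The function $e$ is nonnegative on one half of $V_j$ and nonpositive on the other, so $|\eta_j(u)|\le 2r$. If $|e|$ has integral $\eta$ over one half, then $\int|t-s_j|\,|e|\dd t\ge\eta^2/4$ over that half, because $|e|\le2$. Hence, with constants independent of $r$,
\begin{equation}\label{eq:bath}
\Lambda_1(u)\ge(1-Cr)\sum_j\alpha_j\eta_j(u)^2,\qquad
\|e\|_{L^1(V_j)}^2\le C\Lambda_1(u).
\end{equation}

For $|\eta|\le 2r$, the \emph{shift of mass $\eta$} at $s_j$ is the admissible variation that equals $2\sign\eta$ on the interval of length $|\eta|/2$ adjacent to $s_j$ on which $u^*=-\sign\eta$, and vanishes elsewhere. It contributes $\alpha_j\eta^2(1+O(|\eta|))$ to $\Lambda$.

\smallskip
\noindent\textit{Step 1: Coercivity on the critical subspace.}
Let $\mathcal P$ be the space of $\ba\in\mathbb H$ such that $a$ is constant on each bang arc, equals $0$ on a bang arc containing $0$, and equals $\hat a$ on a bang arc containing $T$. Let $[a]_j$ be the jump of $a$ at $s_j$. The form $\Sigma(\ba)=\sum_j\alpha_j[a]_j^2$ is bounded on $\mathcal P$. We claim that
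\begin{equation}\label{eq:coerc}
Q(\ba)+\Sigma(\ba)\ge c_*\|\ba\|^2,\qquad\ba\in\mathcal P .
\end{equation}
By an $L^2$ approximation on $S$, we may assume that $a$ is Lipschitz apart from its jumps at the $s_j$, with $a_0=0$ and $a_T=\hat a$. Let $e$ be the sum of $\varepsilon\dot a\mathbf 1_S$ and the shifts of masses $\varepsilon[a]_j$. For small $\varepsilon>0$ the control $u=u^*+e$ is admissible, since $|u^*|\le1-\delta$ on $S$. As $\varepsilon\to0$, we have $\by/\varepsilon\to\ba$ and $\Lambda(u)/\varepsilon^2\to\Sigma(\ba)$. Thus \eqref{eq:coerc} follows from \eqref{eq:goh-growth} and \eqref{eq:exp1}.

We can now fix $\gamma\in(0,\frac14]$, independent of $r$, such that $R>4\gamma$ on $S$ and
\begin{equation}\label{eq:gamma}
Q(\ba)+(1-3\gamma)\Sigma(\ba)\ge2\gamma\|\ba\|^2,\qquad\ba\in\mathcal P .
\end{equation}

\smallskip
\noindent\textit{Step 2: Coercivity near $u^*$.}
Let $r$ be so small that $Cr\le\gamma$ in \eqref{eq:bath}. We claim that there is $\rho>0$, depending on $r$, such that $\|y\|_\infty\le\rho$ implies
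\begin{equation}\label{eq:claim}
Q(\by)+\gamma\Lambda_0(u)+(1-2\gamma)\Lambda_1(u)\ge\gamma\|\by\|^2 .
\end{equation}
Suppose that \eqref{eq:claim} fails for controls $u_i$ with $\|y_i\|_\infty\to0$. Then $\varepsilon_i=\|\by_i\|$ is positive and tends to zero, and $\Lambda(u_i)\le C\varepsilon_i^2$. Along a subsequence, the unit vectors $\ba_i=\by_i/\varepsilon_i$ converge weakly to some $\ba\in\mathbb H$.

On a compact subinterval of a bang arc, $|\varphi^*|$ is bounded below, so the oscillation of $a_i$ there is $O(\varepsilon_i)$. Thus $a_i$ converges uniformly to a constant on each such subinterval. It follows that $\ba\in\mathcal P$ and $\eta_j(u_i)/\varepsilon_i\to[a]_j$. By \eqref{eq:bath}, the $a_i$ are also uniformly bounded on the windows. Hence $a_i\to a$ strongly in $L^2$ outside the neighborhood $\{R>4\gamma\}$ of $S$. By the weak continuity statement in Lemma~\ref{lem:exp},
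\begin{align*}
Q(\ba_i)-\gamma\|\ba_i\|^2
&=Q(\ba)-\gamma\|\ba\|^2+\int_{\{R>4\gamma\}}\bigl(\tfrac12R-\gamma\bigr)(a_i-a)^2\dd t+o(1)\\
&\ge Q(\ba)-\gamma\|\ba\|^2+\gamma\|\ba_i-\ba\|^2+o(1).
\end{align*}
By \eqref{eq:bath}, we also have $(1-2\gamma)\Lambda_1(u_i)/\varepsilon_i^2\ge(1-3\gamma)\Sigma(\ba)+o(1)$. The failure of \eqref{eq:claim}, together with \eqref{eq:gamma}, now gives
\[
0\ge\gamma\|\ba\|^2+\gamma\|\ba_i-\ba\|^2+o(1)=\gamma+o(1).
\]
This contradiction proves \eqref{eq:claim}.

Put $Z=\|\by\|^2+\Lambda(u)$. Since $\gamma\le\frac14$, inequality \eqref{eq:claim} implies
\begin{equation}\label{eq:Z}
Q(\by)+\tfrac12\Lambda_0(u)+(1-\gamma)\Lambda_1(u)\ge\gamma Z .
\end{equation}
After decreasing $\rho$, \eqref{eq:exp1} gives $\frac\gamma2Z\le E(u)\le CZ$. This proves \eqref{eq:G}.

\smallskip
\noindent\textit{Step 3: A descent direction.}
Let $\kappa=1-2\gamma$. Define $w\in\mathcal U$ by letting $w-u^*$ equal $\kappa e$ outside the windows, and the shift of mass $\kappa\eta_j(u)$ in $V_j$. By \eqref{eq:bath},
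\[
\Lambda(w)\le\kappa\Lambda_0(u)+\kappa^2(1+Cr)\Lambda_1(u).
\]
The integral of $w-u^*$ from $0$ equals $\kappa y$ outside the windows. In $V_j$ the two differ by at most $2\|e\|_{L^1(V_j)}$. Thus $\|\bw-\kappa\by\|^2\le Cr\Lambda_1(u)$. By \eqref{eq:exp2} and \eqref{eq:Z},
\begin{align*}
\int_0^T\varphi^u\,(w-u)\dd t
&\ge(1-\kappa)\Lambda_0(u)+(1-\kappa^2)\Lambda_1(u)+2(1-\kappa)Q(\by)-C(\sqrt r+\rho)Z\\
&=4\gamma\bigl(\tfrac12\Lambda_0(u)+(1-\gamma)\Lambda_1(u)+Q(\by)\bigr)-C(\sqrt r+\rho)Z\\
&\ge\bigl(4\gamma^2-C\sqrt r-C\rho\bigr)Z .
\end{align*}
Here $C$ is independent of $r$ and $\rho$. Choosing first $r$ and then $\rho$ small gives the first inequality in \eqref{eq:D}. The second follows from
\[
\|w-u^*\|_2^2\le\|e\|_2^2+2\sum_j|\eta_j(u)|,\qquad|\eta_j(u)|\le2\|y\|_\infty .
\]

\smallskip
\noindent\textit{Step 4: The iterates stay near $u^*$.}
By \eqref{eq:ysup}, $E(u)\ge c\rho^3$ whenever $\|y\|_\infty=\rho$. By Lemma~\ref{lem:stab}, $E_0\le C\rho_0$, which is less than $c\rho^3$ for small $\rho_0$. By Lemma~\ref{lem:diss}, $E\le E_0$ along the polygonal path through the iterates. This path therefore never reaches the set where $\|y\|_\infty=\rho$.
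\end{proof}

\section{Regularity of the Iterates on Singular Arcs}\label{sec:reg}

In this section, Assumption~\ref{ass:A} holds and the iterates satisfy \eqref{eq:G} uniformly. We introduce the bounded sequences
\[
m_n=E_n^{1/(2q+1)},\qquad \mu_n=m_n+G_n^{1/(4q+1)} .
\]
Both play the role of the width of the unresolved layer at a junction. By \eqref{eq:ysup}, $\|y^n\|_\infty\le Cm_n$.

\begin{lemma}[Size of the switching function]\label{lem:size}
For $0\le j\le2q$,
\[
\|\partial_t^j\varphi^n\|_{L^\infty(S)}\le C\mu_n^{2q-j}.
\]
\end{lemma}

\begin{proof}
Fix a singular arc $I$ and put $\nu=\|\varphi^n\|_{L^\infty(I)}^{1/(2q)}$. Both $\nu$ and $\partial_t^{2q}\varphi^n$ are bounded uniformly in $n$. Hence \eqref{eq:GN1} gives $\|\partial_t^j\varphi^n\|_{L^\infty(I)}\le C\nu^{2q-j}$. It remains to show that $\nu\le C\mu_n$, and we may assume $\nu>0$.

By the bound for $j=1$, there are a sign $\sigma\in\{-1,1\}$ and an interval $I'\subset I$ of length $c\nu$ on which $\sigma\varphi^n\ge\nu^{2q}/2$. If $\delta|I'|\le4\|y^n\|_\infty$, then $\nu\le Cm_n$. Otherwise,
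\[
\int_{I'}(1-\sigma u^n)\dd t\ge\delta|I'|-2\|y^n\|_\infty\ge\tfrac12\delta|I'| .
\]
In this case, let $w=\sigma$ on $I'$ and $w=u^n$ elsewhere. Lemma~\ref{lem:diss} applies with $a=\delta\nu^{2q}|I'|/4$ and $b=4|I'|$. It gives $G_n\ge c\nu^{4q+1}$, as required.
\end{proof}

The next estimate is the main step toward the upper bound.

\begin{lemma}[Propagation of regularity]\label{lem:H1}
Let $u^0\in H^1(0,T)$, and suppose that $q=1$ or $h(u)=u^2/2$. Then
\[
\|\dot e^n\|_{L^2(S)}^2\le C+C\sum_{k<n}\mu_k^{2q-1}.
\]
\end{lemma}

\begin{proof}
Fix a singular arc $I$. The map $h'$ is bi-Lipschitz and $u^*$ is Lipschitz on $I$. It is therefore enough to prove
\begin{equation}\label{eq:onestep}
\|\dot\theta^{n+1}\|_{L^2(I)}^2\le\|\dot\theta^n\|_{L^2(I)}^2+C\mu_n^{2q-1}.
\end{equation}
We write $\theta,\varphi,e,\mu$ for $\theta^n,\varphi^n,e^n,\mu_n$, and put $\theta^*=h'(u^*)$.

\smallskip
\noindent\textit{Step 1: Reduction to one integral.}
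Since $\Pi$ is $1$-Lipschitz, \eqref{eq:dual} gives $|\dot\theta^{n+1}|\le|\dot\theta+\lambda^{-1}\dot\varphi|$ a.e. By Lemma~\ref{lem:size}, $\int_I\dot\varphi^2\le C\mu^{4q-2}\le C\mu^{2q-1}$. The cross term is
\[
\int_I\dot\theta\,\dot\varphi\dd t
=\int_I\dot\theta^*\dot\varphi\dd t+\bigl[(\theta-\theta^*)\dot\varphi\bigr]_{\partial I}-\int_I(\theta-\theta^*)\ddot\varphi\dd t .
\]
The first two terms on the right are $O(\mu^{2q-1})$. Thus \eqref{eq:onestep} reduces to
\begin{equation}\label{eq:key}
-\int_I(\theta-\theta^*)\ddot\varphi\dd t\le C\mu^{2q-1}.
\end{equation}
Subtract \eqref{eq:order} for $u^*$ from \eqref{eq:order} for $u^n$. Since $\varphi^*=0$ on $I$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:lead}
\varphi^{(2q)}=(-1)^{q+1}Re+\omega\quad\text{on }I,
\qquad|\omega|\le C\|y^n\|_\infty\le C\mu .
\end{equation}

\smallskip
\noindent\textit{Step 2: The case $q=1$.}
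As $h'$ is increasing, $(\theta-\theta^*)e\ge0$. Since $R>0$, \eqref{eq:lead} yields
\[
-\int_I(\theta-\theta^*)\ddot\varphi\dd t
=-\int_IR\,(\theta-\theta^*)e\dd t-\int_I(\theta-\theta^*)\omega\dd t\le C\mu .
\]

\smallskip
\noindent\textit{Step 3: The case $q\ge2$ and $h(u)=u^2/2$.}
Now $\theta-\theta^*=e$. Define the Lipschitz function
\[
P=\sum_{j=0}^{q-2}(-1)^j\varphi^{(2q-1-j)}\varphi^{(2+j)} .
\]
Lemma~\ref{lem:size} gives $|P|+|\omega\ddot\varphi|\le C\mu^{2q-1}$ on $I$. The derivative of $P$ telescopes to
\[
\dot P=\varphi^{(2q)}\ddot\varphi+(-1)^q\bigl(\varphi^{(q+1)}\bigr)^2 .
\]
Solving \eqref{eq:lead} for $e$, we obtain
\[
-\int_Ie\,\ddot\varphi\dd t
=-\int_I\frac{(\varphi^{(q+1)})^2}{R}\dd t+(-1)^q\int_I\frac{\dot P-\omega\ddot\varphi}{R}\dd t .
\]
The first term on the right is nonpositive. Since $1/R$ is Lipschitz on $I$, an integration by parts shows that the second is $O(\mu^{2q-1})$. This proves \eqref{eq:key}.
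\end{proof}

\begin{lemma}[Summation]\label{lem:sum}
Suppose that $K\ge1$ and $m_k\le K(k+1)^{-1/(2q)}$ for all $k<n$. Then, with $C$ independent of $K$,
\[
\sum_{k<n}\mu_k^{2q-1}\le CK^{2q-1}n^{1/(2q)} .
\]
\end{lemma}

\begin{proof}
The bound for $\sum_{k<n}m_k^{2q-1}$ is immediate. It remains to bound $\sum_{k<n}G_k^\beta$, where $\beta=\frac{2q-1}{4q+1}$. For $2^i\le n$, consider the block of indices $k<n$ with $2^i\le k+1<2^{i+1}$. On this block,
\[
\sum G_k\le E_{2^i-1}\le K^{2q+1}2^{-i(2q+1)/(2q)} .
\]
H\"older's inequality gives
\[
\sum G_k^\beta\le2^{i(1-\beta)}\Bigl(\sum G_k\Bigr)^\beta\le K^{(2q+1)\beta}\,2^{i/(2q)} .
\]
Since $(2q+1)\beta\le2q-1$, summing over $i$ proves the claim.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

We first show that an upper bound of the expected order forces a lower bound of the same order.

\begin{lemma}[The unresolved layer]\label{lem:lower}
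Let Assumption~\ref{ass:A} hold and let $u^0$ be continuous. Suppose that the iterates satisfy \eqref{eq:G} uniformly and that $E_n=O(n^{-1-1/(2q)})$. Then, for all large $n$,
\[
E_n\ge c\,n^{-1-1/(2q)},\qquad\|e^n\|_2^2\ge c\,n^{-1/(2q)} .
\]
\end{lemma}

\begin{proof}
Let $t_*\in(0,T)$ be an endpoint of a singular arc. Put $\ell=\varepsilon n^{-1/(2q)}$, where $\varepsilon\in(0,1)$ will be chosen below. Recall that $\partial_t^{2q}\varphi^k$ is uniformly bounded on $[0,T]$. Taylor's formula at $t_*$ and Lemma~\ref{lem:size} therefore give
\[
|\dot\varphi^k_t|\le C\bigl(\mu_k^{2q-1}+\ell^{2q-1}\bigr),\qquad|t-t_*|\le\ell .
\]
For such $t$, iterating \eqref{eq:dual} and using Lemma~\ref{lem:sum}, we obtain
\begin{equation}\label{eq:osc}
|\theta^n_t-\theta^n_{t_*}|
\le|\theta^0_t-\theta^0_{t_*}|+\frac1\lambda\sum_{k<n}|\varphi^k_t-\varphi^k_{t_*}|
\le o(1)+C\ell n^{1/(2q)}+Cn\ell^{2q}
\le o(1)+C\varepsilon .
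\end{equation}
We fix $\varepsilon$ so small that $|u^n_t-u^n_{t_*}|\le\delta/4$ for $|t-t_*|\le\ell$ and all large $n$. Up to the point $t_*$, this window consists of an interval $I_+\subset S$ and an interval $I_-$ disjoint from $S$, each of length $\ell$.

If $|u^n_{t_*}|>1-\delta/2$, then $e^n$ has constant sign on $I_+$, and $|e^n|\ge\delta/4$ there. Hence $\|y^n\|_\infty\ge\delta\ell/8$, and \eqref{eq:ysup} gives $E_n\ge c\ell^{2q+1}$.

If $|u^n_{t_*}|\le1-\delta/2$, then $|e^n|\ge\delta/4$ a.e.\ on $I_-$. By Assumption~\ref{ass:A}(3), $|\varphi^*|\ge c\ell^{2q}$ on at least half of $I_-$. Hence $E_n\ge c\Lambda(u^n)\ge c\ell^{2q+1}$.

In both cases we also have $\|e^n\|_2^2\ge\delta^2\ell/16$.
\end{proof}

\begin{theorem}[Exact convergence rates]\label{thm:rates}
Let Assumption~\ref{ass:A} hold, let $\lambda\ge L$, and let $\{u^n\}$ be generated by \eqref{eq:md}. Suppose either that Assumption~\ref{ass:B} holds and $\|y^0\|_\infty\le\rho_0$, with $\rho_0$ as in Theorem~\ref{thm:local}, or that Assumption~\ref{ass:C} holds.
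\begin{itemize}
\item[(i)] Let $u^0\in H^1(0,T)$, and suppose that $q=1$ or $h(u)=u^2/2$. Then, for all $n\ge1$,
\begin{gather*}
c\,n^{-1-\frac1{2q}}\le J(u^n)-J(u^*)\le C\,n^{-1-\frac1{2q}},\\
c\,n^{-\frac1{4q}}\le\|u^n-u^*\|_2\le C\,n^{-\frac1{4q}} .
\end{gather*}
\item[(ii)] For every mirror map and every continuous $u^0$,
\[
\limsup_{n\to\infty}\;n^{1+\frac1{2q}}\bigl(J(u^n)-J(u^*)\bigr)>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:local} or Lemma~\ref{lem:LQ}, the iterates satisfy \eqref{eq:G} and \eqref{eq:D} uniformly. They are continuous, so they differ from $u^*$, and \eqref{eq:G} gives $E_n>0$ for every $n$.

If the upper limit in (ii) were zero, Lemma~\ref{lem:lower} would give a contradiction. This proves (ii). The same lemma reduces (i) to the two upper bounds. To prove them, fix $N$ and put
\[
K=\max\Bigl\{1,\ \max_{0\le n\le N}(n+1)^{1/(2q)}m_n\Bigr\}.
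\]
We show that $K$ is bounded independently of $N$. Below, $n\le N$, and no constant depends on $K$ or $N$.

\smallskip
\noindent\textit{Step 1: The error outside the singular arcs.}
Split $[0,T]\setminus S$ according to whether $|\varphi^*|\le m_n^{2q}$. By Assumption~\ref{ass:A}(3) and \eqref{eq:G},
\[
\int_{[0,T]\setminus S}|e^n|^2\dd t\le Cm_n+2m_n^{-2q}\Lambda(u^n)\le Cm_n .
\]

\smallskip
\noindent\textit{Step 2: The error on the singular arcs.}
Lemmas~\ref{lem:H1} and~\ref{lem:sum} give
\[
\|\dot e^n\|_{L^2(S)}^2\le CK^{2q-1}(n+1)^{1/(2q)} .
\]
On each singular arc, apply \eqref{eq:GN3} to the $q$-fold integral of $e^n$. By \eqref{eq:G},
\[
\|e^n\|_{L^2(S)}^2\le CE_n^{\frac1{q+1}}\bigl(K^{2q-1}(n+1)^{1/(2q)}\bigr)^{\frac q{q+1}}+CE_n .
\]
We have $E_n\le K^{2q+1}(n+1)^{-1-1/(2q)}$, and also $E_n+\|y^n\|_\infty\le Cm_n$. Together with Step~1, this yields
\begin{equation}\label{eq:dist}
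\|e^n\|_2^2+\|y^n\|_\infty+E_n\le CK^\chi(n+1)^{-1/(2q)},
\end{equation}
where
\[
\chi=\frac{2q+1+q(2q-1)}{q+1}=2q+1-\frac{2q}{q+1}\ge1 .
\]

\smallskip
\noindent\textit{Step 3: Conclusion.}
By \eqref{eq:D}, \eqref{eq:dist} and Lemma~\ref{lem:diss},
\[
\frac1{E_{n+1}}-\frac1{E_n}\ge\frac{G_n}{E_n^2}\ge cK^{-\chi}(n+1)^{1/(2q)} .
\]
Summing, we obtain $E_n\le CK^\chi(n+1)^{-1-1/(2q)}$ for $0\le n\le N$. By the definition of $K$, this implies $K^{2q+1}\le CK^\chi$. Since $\chi<2q+1$, we conclude that $K\le C$. This is the upper bound for the cost, and \eqref{eq:dist} gives the upper bound for the control.
\end{proof}

\begin{remark}[Regularization]
The geometric rate in \cite{FL} concerns the regularized cost $J(u)+\tau\int_0^Th(u_t)\dd t$. One might hope to beat Theorem~\ref{thm:rates} by using a parameter $\tau_n\in[0,\lambda]$ at step $n$. For $q=1$ this is impossible. The update becomes
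\[
\theta^{n+1}=\Pi\bigl((1-\tau_n/\lambda)\theta^n+\lambda^{-1}\varphi^n\bigr),
\]
so the first inequality in \eqref{eq:osc} still holds. Suppose that $u^0$ is continuous, that the iterates satisfy \eqref{eq:G} uniformly, and that $E_n=O(n^{-3/2})$. Then \eqref{eq:brackets}, Lemma~\ref{lem:stab} and \eqref{eq:ysup} give $|\dot\varphi^k_{t_*}|\le C(k+1)^{-1/2}$. This replaces Lemmas~\ref{lem:size} and~\ref{lem:sum} in the proof of Lemma~\ref{lem:lower}, and we again find $E_n\ge cn^{-3/2}$ for large $n$.
\end{remark}

\begin{remark}[No singular arcs]
The proof of Theorem~\ref{thm:local} also applies when Assumption~\ref{ass:B} holds with $S=\emptyset$. Then \eqref{eq:bath} gives $\|e\|_1^2\le C\Lambda(u)$. By \eqref{eq:G}, \eqref{eq:D} and Lemma~\ref{lem:diss}, we get $G_n\ge cE_n^{3/2}$, and hence $E_n=O(n^{-2})$. A singular arc therefore strictly slows the method down.
\end{remark}

\section{Examples}\label{sec:examples}

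\subsection{A nonconvex example of order one}

Let $\pi/2<\xi<\pi$ and $T>\xi$, and consider
\[
\dot x_t=u_t,\qquad x_0=\xi,\qquad J(u)=\int_0^T(1-\cos x_t)\dd t+1-\cos x_T .
\]
Take $u^*=-1$ on $[0,\xi)$ and $u^*=0$ on $S=[\xi,T]$. Then $\varphi^*_t=\cos(\xi-t)-1<0$ for $t<\xi$, and $\varphi^*=0$ on $S$. Since $\ddot\varphi^u=u\cos x$, we have $R=1$ on $S$. Thus Assumption~\ref{ass:A} holds with $q=1$.

Every trajectory has the form $x=x^*+y$, with $y\ge0$ on $[0,\xi]$. If $\|e\|_1\le(\pi-\xi)/2$, then $x$ stays in a fixed compact subset of $(-\pi,\pi)$, where $\sin s/s$ is bounded below. Hence $\cos x^*_t-\cos x_t\ge cy_t^2$ for all $t$, and Assumption~\ref{ass:B} holds.

The cost is not convex in any neighborhood of $u^*$. Indeed, let $a\ne0$ be smooth and supported in $(0,\xi-\pi/2)$. The second derivative of $J$ at $(1-\varepsilon)u^*$ in the direction $\dot a$ is $\int_0^Ta^2\cos x\dd t<0$. Nevertheless, Theorem~\ref{thm:rates} gives the exact local order $n^{-3/2}$ for every mirror map.

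\subsection{Fuller's problem}

Consider
\[
\ddot x_t=u_t,\qquad J(u)=\frac12\int_0^Tx_t^2\dd t,\qquad(x_0,\dot x_0)\ne(0,0).
\]
Assumption~\ref{ass:C} holds with $q=2$. We use the following classical facts about the infinite-horizon problem \cite[Chapter 2]{ZB}. Its optimal trajectory first reaches the origin at a finite time $t_*$, after infinitely many switchings, and its adjoint vanishes at $t_*$. After the first switching it is self-similar, so that for some $\kappa\in(0,1)$ and $s_0>0$,
\[
\varphi^*_{t_*-\kappa s}=-\kappa^4\varphi^*_{t_*-s},\qquad0<s\le s_0 .
\]
For $T>t_*$, extending the control by zero gives an extremal with $S=[t_*,T]$.

It remains to check Assumption~\ref{ass:A}(3). Before $t_*$, the derivatives $\partial_t^2\varphi^*=-x^*$ and $\partial_t^3\varphi^*=-\dot x^*$ do not vanish simultaneously. On $[0,t_*-\kappa s_0]$, the set $\{|\varphi^*|\le\varepsilon\}$ therefore has measure at most $C\varepsilon^{1/3}$. By self-similarity, its measure in $[0,t_*)$ is at most
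\[
C\sum_{k\ge0}\kappa^k\min\bigl\{1,(\varepsilon\kappa^{-4k})^{1/3}\bigr\}\le C\varepsilon^{1/4}.
\]
Theorem~\ref{thm:rates} now shows that, for every admissible $H^1$ initial guess, the projected gradient method satisfies
\[
J(u^n)-J(u^*)\asymp n^{-5/4},\qquad\|u^n-u^*\|_2\asymp n^{-1/8}.
\]

\subsection{Chains of integrators}

Let $q$ be odd, and consider $x^{(q)}=u$ with $J(u)=\frac12\int_0^Tx_t^2\dd t$. Fix $t_*\in(0,T)$, and take the initial data of the polynomial $(t-t_*)^q/q!$. Let $u^*=1$ before $t_*$ and $u^*=0$ afterwards. Its switching function equals $(t-t_*)^{2q}/(2q)!$ before $t_*$ and vanishes afterwards. Thus Assumptions~\ref{ass:A} and~\ref{ass:C} hold, and the projected gradient method has exact order $n^{-1-1/(2q)}$. Letting $q$ grow shows that the exponent in the general $O(1/n)$ bound cannot be improved, even for time-invariant linear-quadratic problems whose optimal control has a single jump.

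\appendix

\section{Proof of the Second-Order Expansion}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $\psi_s$ be the flow of $b_1$, and define
\[
F_t(z,s)=D\psi_s(z)^{-1}b_0(\psi_s(z))+u^*_t\,b_1(z),\qquad
\tilde g(z,s)=g(\psi_s(z)).
\]
For $\ba=(a,\hat a)\in L^\infty(0,T)\times\mathbb R$, set
\[
\tilde J(\ba)=\tilde g(z_T,\hat a),\qquad\dot z_t=F_t(z_t,a_t),\quad z_0=x_0 .
\]
Suppose that $\ba=\by$ is the Goh variable of $u$. Using $D\psi_s(z)b_1(z)=b_1(\psi_s(z))$, one checks that $\psi_{y_t}(z_t)$ solves the state equation with control $u$. Hence $J(u)=\tilde J(\by)$. Since $u\mapsto\by$ is affine, it follows that
\begin{equation}\label{eq:app1}
\tilde J'(0)\by=\Lambda(u),\qquad
\tilde J'(\by)(\by-\bw)=\int_0^T\varphi^u\,(w-u)\dd t .
\end{equation}

The functional $\tilde J$ is smooth on $L^\infty\times\mathbb R$. Its second variation in a direction $\mathbf v=(v,\hat v)$ is
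\begin{equation}\label{eq:app2}
\tilde J''(\ba)[\mathbf v,\mathbf v]
=D^2\tilde g(z_T,\hat a)[(\xi_T,\hat v)]^2-\int_0^T\pi_t\cdot D^2F_t(z_t,a_t)[(\xi_t,v_t)]^2\dd t,
\end{equation}
where
\[
\dot\xi=D_zF\,\xi+\partial_sF\,v,\quad\xi_0=0,
\qquad
\dot\pi=-D_zF^\top\pi,\quad\pi_T=-\nabla_z\tilde g(z_T,\hat a).
\]
At $\ba=0$ we have $z=x^*$ and $\pi=p^*$.

Let $\varepsilon=\max\{\|a\|_\infty,|\hat a|\}\le1$. Gr\"onwall's inequality gives
\[
\|z-x^*\|_\infty+\|\pi-p^*\|_\infty\le C\varepsilon,\qquad
\|\xi\|_\infty\le C\|v\|_2,\qquad
\|\xi-\xi^0\|_\infty\le C\varepsilon\|v\|_2,
\]
where $\xi^0$ is the linearized state at $\ba=0$. By \eqref{eq:app2} and polarization, $Q=\frac12\tilde J''(0)$ extends to a bounded form on $\mathbb H$, and
\[
\bigl|(\tilde J''(\ba)-\tilde J''(0))[\mathbf v,\mathbf v']\bigr|\le C\varepsilon\|\mathbf v\|\,\|\mathbf v'\| .
\]
Taylor's formula for $\tilde J$ and $\tilde J'$ along the segment from $0$ to $\by$, together with \eqref{eq:app1}, proves \eqref{eq:exp1} and \eqref{eq:exp2}.

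Finally, $\partial_s^2F_t(z,0)=[b_1,[b_1,b_0]](z)$. At $\ba=0$, the part of \eqref{eq:app2} containing $v_t^2$ is therefore $\int_0^TR\,v^2\dd t$. All other terms are weakly sequentially continuous, because the map $v\mapsto\xi^0$ is compact from $L^2$ to $C([0,T];\mathbb R^d)$.
\end{proof}

\end{document}
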